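# Q-Learning at the Critical Scale: When a Single Linear Function Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning, the action-value function must be rescaled if it is to keep its dependence on the action. The rescalings form a family $Q_\kappa=V+q/(\kappa\beta)$, where $q$ is the instantaneous advantage and $\beta$ is the discount rate. PhiBE-Q-learning (Zhu, 2026) uses $\kappa=1$, and Watkins's function corresponds to $\kappa=1/(1-\gamma)$. We determine when a linear representation of the optimal $Q_\kappa$ is, by itself, enough for sample-efficient learning. For a fixed number of actions, this is the case **if and only if $\kappa\le1$**.

For $\kappa\le1$, a model-free algorithm finds a near-optimal policy from polynomially many ordinary trajectories. It needs no simulator, coverage condition, Bellman completeness, ellipticity or large discount. For every $\kappa>1$, there are two-action problems with $p$ features that require $\exp(\Omega(p^{1/3}))$ trajectories, even with a simulator. In particular, linear realizability of Watkins's $Q^*$ is insufficient already with two actions.

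## 1 Introduction

When a system is controlled at a high frequency, a single action has almost no effect, and the classical action-value function collapses to the state value (Baird, 1994; Tallec et al., 2019). One remedy is to learn the value $V$ and the advantage rate $q$ as two functions (Jia and Zhou, 2023). Zhu (2026) merges them into $Q=V+q/\beta$, which solves the closed equation
$$\beta Q^*(s,a)=r(s,a)+\mathcal L_a\big[\max_{a'}Q^*(\cdot,a')\big](s).$$
Under linear function approximation, that paper proves convergence when $\beta$ exceeds a stability constant depending on the dynamics, the features and the data distribution. It leaves open the sample complexity and the need for such assumptions.

The factor $1/\beta$ is chosen on physical grounds, and it looks like a convention. Every function $V+q/(\kappa\beta)$ with $\kappa>0$ has the same maximum, has the same greedy policy, and solves a closed equation. This paper asks whether the choice matters: *for which $\kappa$ can one learn a good policy knowing only that this single function is linear in given features?*

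Earlier work gives two partial answers. If the value and the advantage are both linear in known features, learning is statistically efficient (Du et al., 2021). If only Watkins's $Q^*$ is linear, it is not, provided the number of actions grows with the dimension (Weisz et al., 2021b, 2022). These results suggest that giving up the second function is costly. They do not decide the case of a bounded action set with stochastic transitions, even for Watkins's function.

Our answer comes from the part of $\max_aQ_\theta(s,a)$ that is nonlinear in the parameter $\theta$. Call it $N(s)$. While the data fail to separate the candidate parameters, it satisfies $N(s)\approx\kappa\,\mathbb E N(s')$, where $s'$ is the state one discount horizon later. For $\kappa<1$, boundedness forces $N$ to vanish. For $\kappa=1$, it is a bounded martingale, and a second argument shows that it must vanish too. For $\kappa>1$, it can decay along trajectories, and we use this freedom to hide the optimal policy.

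**Contributions.** Let $p$ be the number of features and $A$ the number of actions.

- For $\kappa\le1$, we learn an $\varepsilon$-optimal policy in total observation time $(Cp/\varepsilon)^{CA^2}$, measured in discount horizons (Theorem 3.4). The bound does not depend on the state space, the speed of the dynamics or the time step. It covers the $Q$-function of Zhu (2026) for diffusions with controlled volatility (Corollary 3.5).
- For each $\kappa>1$, we prove an $\exp(\Omega(p^{1/3}))$ lower bound with two actions (Theorem 4.1). It includes Watkins's function with a generative model (Corollary 4.2).
- At $\kappa=1$, exponential dependence on the number of actions is unavoidable (Proposition 4.3).

These are statistical results. The algorithm maintains weights on an exponentially large set and is not computationally efficient.

### 1.1 Related work

#### 1.1.1 Discrete-time RL with linear optimal values

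Weisz et al. (2021b) and Wang et al. (2021) prove exponential lower bounds for linear $Q^*$ using exponentially many actions. Weisz et al. (2022) reduce the number of actions to order $\min\{p^{1/4},H^{1/2}\}$ for horizon $H$. We know of no published exponential sample lower bound for this problem with a bounded number of actions. Our construction borrows from these papers a hidden sign vector, polynomial features, and a signal that decays with depth. Kane et al. (2022) use similar devices for computational hardness. The new component is a random binary choice that simulates a large menu of actions.

On the positive side, TensorPlan (Weisz et al., 2021a) has polynomial query complexity for fixed $A$ when $V^*$ is linear. It requires repeated resets to visited states, and its extension to linear $Q^*$ assumes deterministic transitions (Weisz et al., 2022). We take from it the idea of multiplying over the actions. Our algorithm has neither features for $V^*$ nor such resets.

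#### 1.1.2 Continuous-time RL

The family $Q_\kappa$ is that of Baird's advantage learning; see Bellemare et al. (2016). The case $\kappa=1$ appears for deterministic systems in Mehta and Meyn (2009). Yao et al. (2026) give finite-sample guarantees for policy iteration with Zhu's function, and Mou (2026) gives oracle inequalities for a value–advantage pair. Both work with fixed off-policy data and assume uncontrolled, uniformly elliptic noise. Our learner collects its own data and needs no such structure.

#### 1.1.3 Posterior sampling

The algorithm samples a parameter and favors optimistic ones, as in feel-good Thompson sampling (Zhang, 2022). It multiplies temporal differences by predictable test functions, as in Jia and Zhou (2023). The main work lies in choosing these test functions.

### 1.2 Notation and Organization

**Notation.** Given features $\Phi(s,a)\in\mathbb R^p$, write $Q_\theta=\Phi^\top\theta$ and $V_\theta(s)=\max_aQ_\theta(s,a)$. The greedy policy $\pi_\theta$ breaks ties in a fixed order. For a probability $\nu$ on a finite set $\Theta$ of parameters,
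$$\langle f,g\rangle=\sum_{\theta\in\Theta}\nu(\theta)f(\theta)g(\theta),\qquad \|f\|^2=\langle f,f\rangle .$$
Thus inner products are taken over parameters, not over states. The letters $c,C$ denote positive absolute constants.

**Organization.** Section 2 sets up the problem. Section 3 treats $\kappa\le1$, and Section 4 states the lower bounds, which are proved in the appendix.

## 2 Preliminary

### 2.1 Stochastic optimal control

Consider a controlled Markov process on a measurable state space, with $2\le A<\infty$ actions, generators $\mathcal L_a$ and reward $|r|\le1$. We measure time in units of $1/\beta$, so that $\beta=1$.

A policy $\pi$ is a measurable map from states to actions. Let $d_s^\pi$ be the law of the state at an independent $\mathrm{Exp}(1)$ time, starting from $s$ under $\pi$. Then
$$V^\pi(s)=\mathbb E_{s'\sim d_s^\pi}\,r(s',\pi(s')),\qquad V^*=\sup_\pi V^\pi,\qquad q^*=r+\mathcal L_aV^*-V^*.$$
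The HJB equation reads $\max_aq^*(s,a)=0$, and Dynkin's formula gives the performance difference identity
$$V^*(s)=V^\pi(s)-\mathbb E_{s'\sim d_s^\pi}\,q^*(s',\pi(s')).\tag{1}$$
These facts are standard for jump processes with bounded rates, for which $V^*$ is the only bounded solution of the HJB equation.

They also hold for a discrete-time MDP with kernels $P_a$ and discount $\gamma$. There we multiply values by $1-\gamma$, set $\mathcal L_a=\frac{\gamma}{1-\gamma}(P_a-I)$, and stop after $j\ge0$ steps with probability $(1-\gamma)\gamma^j$. Diffusions are treated in Section 3.3 through their held-action chains.

### 2.2 Rescaled state–action value functions

**Definition 1.** For $\kappa>0$, let $Q_\kappa^*=V^*+q^*/\kappa$.

Since $\max_aQ_\kappa^*=V^*$, this function solves the closed equation
$$\kappa Q=r+\mathcal L_a\big[\max_{a'}Q\big]+(\kappa-1)\max_{a'}Q .$$
For $\kappa=1$ this is the equation of Zhu (2026). In discrete time, $\kappa=1/(1-\gamma)$ gives Watkins's function $(1-\gamma)r+\gamma P_aV^*$.

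**Assumption 1 (Linear realizability).** The features $\Phi$ are known, $Q_\kappa^*=Q_{\theta^*}$ for some $\theta^*\in\mathbb R^p$, and $\|Q_\kappa^*\|_\infty\le1$.

A bound $B\ge1$ reduces to this case by dividing the rewards and the target accuracy by $B$. For fixed features, different values of $\kappa$ give different assumptions. We compare their consequences and make no claim about which is easier to satisfy.

### 2.3 Reinforcement learning

The dynamics are unknown. An *episode* is one trajectory, controlled and observed by the learner. A *rollout* is a piece of an episode: from the current state $s$, the learner follows a policy $\pi$ for the random duration of Section 2.1 and arrives at $s'\sim d_s^\pi$. It records $\hat r=r(s',\pi(s'))$.

We use only that $|\hat r|\le1$ and $\mathbb E\hat r=V^\pi(s)$. In discrete time, rewards may be visible only for executed actions. One can then scale the rewards so that $|r|\le\gamma$ and let $\hat r$ be the last collected reward divided by $\gamma$, or zero if no step was taken.

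The temporal difference of a rollout is the function
$$\delta(\theta)=\hat r+\kappa\big[V_\theta(s')-Q_\theta(s',\pi(s'))\big]-V_\theta(s).\tag{2}$$
It can be evaluated for every $\theta$, whichever policy produced the data.

**Definition 2.** A parameter $\theta^*$ is *$\eta$-consistent* if $\|Q_{\theta^*}\|_\infty\le1$ and $|\mathbb E\,\delta(\theta^*)|\le\eta$ for all $s$ and $\pi$.

By (1), the parameter in Assumption 1 is $0$-consistent, and $V_{\theta^*}=V^*$.

## 3 Q-Learning up to the Critical Scale

Throughout this section $0<\kappa\le1$.

### 3.1 The nonlinear part of the value function

Fix a finite set $\Theta$ of parameters with $\|Q_\theta\|_\infty\le1$, and a probability $\nu$ of full support on it. Then $|\delta|\le4$ on $\Theta$. Write $V(s)$ and $Q(s,a)$ for the functions $\theta\mapsto V_\theta(s)$ and $\theta\mapsto Q_\theta(s,a)$.

Let $\mathcal W\subset L^2(\nu)$ be the space of affine functions of $\theta$. It contains the constants and every $Q(s,a)$. We use the following objects, all of which the learner can compute:

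- $N(s)$ is the component of $V(s)$ orthogonal to $\mathcal W$. It satisfies $\|N(s)\|\le1$.
- $\mathcal W_s=\mathcal W+\mathrm{span}\{V(s)\}$ has dimension at most $p+2$, and $\Pi_s$ is the orthogonal projection onto it.
- $\bar V(s)=\langle V(s),1\rangle$, and $J_s$ is the indicator of $\{\theta:V_\theta(s)<\bar V(s)\}$.

For $0<\alpha\le1/2$, set
$$\ell(\alpha)=\sqrt{2(p+2)/\alpha},\qquad M(\alpha)=\big(\ell(\alpha)^2/\alpha\big)^{2A}.$$

The first lemma turns an average bound into a pointwise one. Its exceptional set does not depend on $s'$. This matters because $s'$ will be reached by the greedy policy of the parameter being examined.

**Lemma 3.1.** *Let $\ell=\ell(\alpha)$. For every $s$ there is a set $G\subset\Theta$, determined by $\nu$, $V(s)$ and $\alpha$, such that $\nu(G)\ge1-\alpha$ and each $\vartheta\in G$ has the following properties.*

*(a) There is $\chi\in\mathcal W_s$ with $\|\chi\|\le\ell$ and $\langle f,\chi\rangle=(\Pi_sf)(\vartheta)$ for all $f$.*

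*(b) For every state $s'$,*
$$(\Pi_sV(s'))(\vartheta)-V_\vartheta(s')\le2\ell^2\,\mathrm{dist}(V(s'),\mathcal W_s)^{1/A}.$$

*Proof.* For a subspace $\mathcal P$ with orthonormal basis $(f_i)$, let $k_{\mathcal P}=\sum_if_i^2$. This function has mean $\dim\mathcal P$, and $f(\theta)^2\le k_{\mathcal P}(\theta)\|f\|^2$ for $f\in\mathcal P$.

By Markov's inequality, $G_1=\{k_{\mathcal W_s}\le\ell^2\}$ has mass at least $1-\alpha/2$. For $\vartheta\in G_1$, part (a) holds with $\chi=\sum_if_i(\vartheta)f_i$, where $(f_i)$ is an orthonormal basis of $\mathcal W_s$.

Let $\mathcal P$ be the span of the products $\mathbf 1_{G_1}w_1\cdots w_A$ with $w_i\in\mathcal W_s$. Its dimension is at most $(p+2)^A$. Hence $G=G_1\cap\{k_{\mathcal P}\le\ell^{2A}\}$ has mass at least $1-\alpha$.

Given $s'$, put $U=\Pi_sV(s')$ and
$$f=\mathbf 1_{G_1}\prod_a\big(U-Q(s',a)\big)\in\mathcal P .$$
On $G_1$ we have $|U|\le\ell$, so each factor is at most $2\ell$ in absolute value. At each $\theta$, one factor equals $U(\theta)-V_\theta(s')$. Therefore $\|f\|\le(2\ell)^{A-1}\|U-V(s')\|$. For $\vartheta\in G$,
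$$\min_a|U(\vartheta)-Q_\vartheta(s',a)|^A\le|f(\vartheta)|\le\ell^A(2\ell)^{A-1}\|U-V(s')\|.$$
Since $U(\vartheta)-V_\vartheta(s')=\min_a[U(\vartheta)-Q_\vartheta(s',a)]$, part (b) follows. ∎

Write $\chi^\alpha_{s,\vartheta}$ for the function in (a), and set it to zero when $\vartheta\notin G$. Define
$$h^\alpha_{s,\vartheta}=4\big(\langle J_s,1\rangle\,\chi^\alpha_{s,\vartheta}-J_s\big).$$

**Lemma 3.2.** *Fix $s$, draw $\vartheta\sim\nu$, and perform one rollout with $\pi_\vartheta$. Let $Z=\|N(s')-\kappa N(s)\|$. Then*
$$Z^2\le\|N(s')\|^2-\|N(s)\|^2-2\langle\delta,N(s)\rangle,\tag{3}$$
$$\bar V(s)-\mathbb E\hat r\le4\alpha+M(\alpha)\,\mathbb EZ^2-\mathbb E\langle\delta,\chi^\alpha_{s,\vartheta}\rangle,\tag{4}$$
$$\|N(s)\|^2\le16\alpha+4M(\alpha)\,\mathbb EZ^2-\mathbb E\langle\delta,h^\alpha_{s,\vartheta}\rangle.\tag{5}$$

*Proof.* By (2), $\delta$ differs from $\kappa N(s')-N(s)$ by an element of $\mathcal W$. Expanding the square gives
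$$Z^2=\|N(s')\|^2-\|N(s)\|^2-2\langle\delta,N(s)\rangle+(\kappa^2-1)\|N(s)\|^2.\tag{6}$$
The last term is nonpositive, which proves (3).

For (4), suppose first that $\vartheta\in G$. The functions $1$, $V(s)$ and $Q(s',a)$ lie in $\mathcal W_s$, and $\pi_\vartheta$ is greedy for $Q_\vartheta$. Lemma 3.1(a) therefore gives
$$\langle\delta,\chi^\alpha_{s,\vartheta}\rangle=\hat r-V_\vartheta(s)+\kappa\big[(\Pi_sV(s'))(\vartheta)-V_\vartheta(s')\big].$$
Both $V(s')-N(s')$ and $N(s)$ lie in $\mathcal W_s$, so $\mathrm{dist}(V(s'),\mathcal W_s)\le Z$. By Lemma 3.1(b), the last term is at most $2\ell^2Z^{1/A}$. With $t=\ell^2Z^{1/A}/\alpha$, this equals
$$2\alpha t\le2\alpha+t^{2A}=2\alpha+M(\alpha)Z^2.$$
Thus, for $\vartheta\in G$,
$$V_\vartheta(s)-\hat r\le2\alpha+M(\alpha)Z^2-\langle\delta,\chi^\alpha_{s,\vartheta}\rangle .$$
The event $\vartheta\notin G$ has probability at most $\alpha$. On it, $\chi^\alpha_{s,\vartheta}=0$ and $V_\vartheta(s)-\hat r\le2$. Taking expectations proves (4).

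For (5), note that $V(s)-\bar V(s)$ has mean zero and is bounded by $2$. Hence
$$\|N(s)\|^2\le\|V(s)-\bar V(s)\|^2\le4\langle\bar V(s)-V(s),J_s\rangle .$$
Since $V_\theta\ge Q_\theta$, we have $\delta\ge\hat r-V(s)$ pointwise, and so
$$\|N(s)\|^2\le4\langle\delta,J_s\rangle+4\langle J_s,1\rangle\big(\bar V(s)-\hat r\big).$$
Take expectations and apply (4), using $0\le\langle J_s,1\rangle\le1$. ∎

### 3.2 Data-driven algorithm

Given $\varepsilon\in(0,1)$, define
$$\alpha_0=\frac\varepsilon8,\qquad M_0=M(\alpha_0),\qquad\alpha_1=\frac{\alpha_0}{17M_0},\qquad K=\Big\lceil\frac{4M(\alpha_1)}{\alpha_1}\Big\rceil,$$
$$R=\frac{64(K+1)M_0^2}{\alpha_0},\qquad\Gamma=1+4(K+1)R,\qquad\eta=\frac{\alpha_0}\Gamma,\qquad n=\Big\lceil\frac{2\Gamma^2p\log(3/\eta)}{\alpha_0^2}\Big\rceil.$$
Choose $\Theta$ so that $\{Q_\theta:\theta\in\Theta\}$ is an $\eta$-net of $\{Q_\theta:\|Q_\theta\|_\infty\le1\}$ in the supremum norm. This is the unit ball of a normed space of dimension at most $p$, so we may take $|\Theta|\le(3/\eta)^p$. Let $[\,\cdot\,]_R$ denote clipping to $[-R,R]$.

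**Algorithm 1 (Q-learning by sampling and reweighting).** Start with $\nu$ uniform on $\Theta$. For episodes $i=1,\dots,n$:

1. Receive the initial state $s_0=s^i$.
2. For $k=0,\dots,K$, draw a fresh $\vartheta_k\sim\nu$ and perform a rollout from $s_k$ with $\pi_{\vartheta_k}$. Call its endpoint $s_{k+1}$ and its temporal difference $\delta_k$. Record $\pi^i=\pi_{\vartheta_0}$.
3. Form the test functions
$$g_k=2M_0\Big(\alpha_1+1-\frac kK\Big)N(s_k)+\begin{cases}\chi^{\alpha_0}_{s_0,\vartheta_0},&k=0,\\[2pt] \frac{M_0}{K}\,h^{\alpha_1}_{s_k,\vartheta_k},&k\ge1,\end{cases}$$
and the score
$$X(\theta)=V_\theta(s_0)+\sum_{k=0}^K[g_k(\theta)]_R\,\delta_k(\theta).$$
4. Multiply $\nu(\theta)$ by $\exp(\alpha_0X(\theta)/\Gamma^2)$ and normalize.

Return a policy $\hat\pi$ drawn uniformly from $\pi^1,\dots,\pi^n$.

Each $g_k$ is known before rollout $k$ begins. The true parameter therefore has expected score $V^*(s_0)$. The next lemma shows that the average parameter scores little more than the learner's policy earns. It does not use realizability.

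**Lemma 3.3.** *Conditionally on $\nu$ and $s_0$,*
$$\mathbb E\langle X,1\rangle\le\mathbb EV^{\pi_{\vartheta_0}}(s_0)+6\alpha_0 .$$

*Proof.* Let $Z_k$ be the variable $Z$ of rollout $k$. Write $N_k=N(s_k)$, $h_k=h^{\alpha_1}_{s_k,\vartheta_k}$ and $T_k=2\sum_{j<k}\langle\delta_j,N_j\rangle$. Summing (3) gives
$$\sum_{j<k}Z_j^2\le\|N_k\|^2-T_k,\qquad1\le k\le K+1.\tag{7}$$
For $1\le k\le K$, keep only $Z_0^2$ on the left and apply (5) at $s_k$:
$$\mathbb EZ_0^2\le16\alpha_1+4M(\alpha_1)\mathbb EZ_k^2-\mathbb E\langle\delta_k,h_k\rangle-\mathbb ET_k .$$
Average this over $k$. By the choice of $K$ and by (7),
$$\frac{4M(\alpha_1)}K\sum_{k=1}^KZ_k^2\le\alpha_1(1-T_{K+1}).$$
We obtain
$$\mathbb EZ_0^2\le17\alpha_1-\mathbb E\sum_{k=0}^K2\Big(\alpha_1+1-\frac kK\Big)\langle\delta_k,N_k\rangle-\frac1K\,\mathbb E\sum_{k=1}^K\langle\delta_k,h_k\rangle .$$
Insert this into (4) at $s_0$ with $\alpha=\alpha_0$. Since $17M_0\alpha_1=\alpha_0$,
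$$\bar V(s_0)+\mathbb E\sum_{k=0}^K\langle\delta_k,g_k\rangle\le\mathbb EV^{\pi_{\vartheta_0}}(s_0)+5\alpha_0 .$$

It remains to account for clipping. We have $\ell(\alpha_0)\le M_0$ and $\|h_k\|\le8\ell(\alpha_1)\le K$, so $\|g_k\|\le4M_0$. Since $|g-[g]_R|\le g^2/R$ and $|\delta_k|\le4$, clipping changes the sum by at most $64(K+1)M_0^2/R=\alpha_0$. ∎

**Theorem 3.4 (Polynomial sample complexity).** *Let $0<\kappa\le1$, and suppose that $\theta^*$ is $\eta$-consistent. For any initial states, possibly depending on earlier episodes, Algorithm 1 satisfies*
$$\frac1n\sum_{i=1}^n\mathbb E\big[V_{\theta^*}(s^i)-V^{\pi^i}(s^i)\big]\le\varepsilon .$$
*The number $n(K+1)$ of rollouts and the inverse tolerance $1/\eta$ are at most $(Cp/\varepsilon)^{CA^2}$. In particular, under Assumption 1 and with a fixed initial state $s_0$,*
$$\mathbb E\big[V^*(s_0)-V^{\hat\pi}(s_0)\big]\le\varepsilon .$$

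We make three observations before the proof.

First, a rollout lasts one discount horizon on average. The bound on observation time is therefore independent of the time step and of the jump rates. Rollouts within an episode are consecutive, so no state has to be revisited.

Second, the threshold is the sign of $\kappa^2-1$ in (6). At $\kappa=1$ there is no contraction. Up to the test terms, (3) says that the martingale $N$ settles down, and (5) says that it is small once it has settled. It must then have been small from the start, and (4) applies.

Third, the tolerance $\eta$ allows misspecification. It suffices that $\|Q_{\theta^*}\|_\infty\le1$ and $\|Q_{\theta^*}-Q_\kappa^*\|_\infty\le\eta/3$, at the price of an additional loss $\eta/3$.

*Proof.* Let $X_i$ and $\nu_i$ be the score and the weights in episode $i$. We have $|X_i|\le\Gamma$. For exponential weights with rate $\zeta$, every sequence of such scores and every $\theta\in\Theta$ satisfy
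$$\sum_{i=1}^n\big(X_i(\theta)-\langle X_i,1\rangle_{\nu_i}\big)\le\frac{\log|\Theta|}\zeta+\frac{\zeta n\Gamma^2}2$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $\zeta=\alpha_0/\Gamma^2$, the right side is at most $n\alpha_0$.

Choose $\theta^\circ\in\Theta$ with $\|Q_{\theta^\circ}-Q_{\theta^*}\|_\infty\le\eta$. By (2), $\theta^\circ$ is $4\eta$-consistent. Since $g_k$ is determined before rollout $k$,
$$\mathbb EX_i(\theta^\circ)\ge\mathbb EV_{\theta^*}(s^i)-\eta-4\eta(K+1)R=\mathbb EV_{\theta^*}(s^i)-\alpha_0 .$$
Together with Lemma 3.3, this bounds the average loss by $\alpha_0+\alpha_0+6\alpha_0=\varepsilon$.

Finally, $M_0$ and $1/\alpha_1$ are at most $(Cp/\varepsilon)^{CA}$. Hence $K$, $R$, $\Gamma$, $1/\eta$ and $n$ are at most $(Cp/\varepsilon)^{CA^2}$. ∎

### 3.3 Diffusions observed in discrete time

Consider $ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dB_t$ on $\mathbb R^d$, with bounded Lipschitz coefficients and finitely many actions. As in Zhu (2026), the state is observed at multiples of $\Delta t$, and actions are held between observations.

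**Corollary 3.5.** *Suppose that $V^*$ is a bounded $C^2$ solution of the HJB equation and that $Q^*=r+\mathcal L_aV^*$ satisfies Assumption 1 with $\kappa=1$. Suppose also that $r$ and $Q^*$ are uniformly continuous in $s$.*

*For all sufficiently small $\Delta t$, Algorithm 1, run on the held-action chain with $\gamma=e^{-\Delta t}$, returns a sample-and-hold policy whose expected continuous-time value at $s_0$ is at least $V^*(s_0)-2\varepsilon$. Its expected observation time is at most $(Cp/\varepsilon)^{CA^2}$, independently of $d$, $b$, $\sigma$ and $\Delta t$.*

*Proof.* Let $T\sim\mathrm{Exp}(1)$. Both $V^*$ and $\mathcal L_aV^*$ are bounded, so Itô's formula gives, for every sample-and-hold control,
$$V^*(s)=\mathbb E\big[r(s_T,a_T)+V^*(s_T)-Q^*(s_T,a_T)\big].$$
A rollout of the chain ends at $s'=s_{\Delta t\lfloor T/\Delta t\rfloor}$, and $a_T=\pi(s')$. Moreover,
$$\mathbb E|s_T-s'|\le\|b\|_\infty\Delta t+\|\sigma\|_\infty\sqrt{\Delta t},$$
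with the Frobenius norm on $\sigma$. By boundedness and uniform continuity, $\theta^*$ is $\eta$-consistent for the chain when $\Delta t$ is small. For the same reason, the chain value of every policy is within $\varepsilon$ of its continuous-time sample-and-hold value. Apply Theorem 3.4. ∎

## 4 Lower Bounds

We now give the learner more power. It may start each episode at any state, control it arbitrarily, and observe the entire path for an unlimited time. It knows the features and the rewards.

**Theorem 4.1 (Hardness above the critical scale).** *Let $\kappa>1$, $\rho=1-1/\kappa$ and $m\ge2$. There is a finite family of finite-state jump processes with two actions and common rewards, features and initial state $s_0$, each satisfying Assumption 1 with $p\le(m+1)^3$. If the process is drawn uniformly from this family, then for every learner using $n$ episodes:*

1. *The returned policy satisfies $V^*(s_0)-V^{\hat\pi}(s_0)\ge10^{-3}$ with probability at least $1-(n+2)e^{-c\rho^2m}$.*
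2. *Although $|V^*(s_0)|\ge c\rho$, the learner guesses the sign of $V^*(s_0)$ correctly with probability at most $\frac12+ne^{-c\rho^2m}$.*

The proof is in Appendix A. Theorems 3.4 and 4.1 together establish the threshold at $\kappa=1$ for every fixed $A\ge2$, since actions can be duplicated.

The transition is narrow. If Assumption 1 holds with $1<\kappa\le1+\eta/2$, then $\theta^*$ is $\eta$-consistent for the temporal difference with $\kappa=1$, and Theorem 3.4 still applies. The lower bound is superpolynomial once $\kappa-1\ge p^{-1/7}$.

The role of $\kappa>1$ can be seen at a single state with zero reward and exit rate $\omega$. There
$$\kappa Q_\kappa^*(s,a)=(\kappa-1-\omega)V^*(s)+\omega\,\mathbb E[V^*(s')\mid s,a].$$
Taking $\omega=\kappa-1$ removes $V^*(s)$ from this formula. The value at that state can then be nonlinear in the parameter while $Q_\kappa^*$ stays linear. Such a positive rate exists precisely when $\kappa>1$.

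**Corollary 4.2 (Watkins's function with two actions).** *Let $p\ge27$ and $2/3\le\gamma<1$. Consider two-action discounted MDPs whose ordinary optimal action-value function is linear in $p$ known features. Suppose an algorithm makes $n$ queries to a generative model and, on every such MDP, returns with probability at least $1/2$ a policy of normalized loss less than $10^{-3}$ at the initial state. Then*
$$n+2\ge\tfrac12\exp\big(c\min\{p^{1/3},(1-\gamma)^{-1}\}\big).$$

The last result shows that Theorem 3.4 cannot be made polynomial in the number of actions.

**Proposition 4.3.** *For $\kappa=1$ and $4m+1$ actions, there is a family as in Theorem 4.1 for which both conclusions hold with $\rho$ replaced by $1$.*

Both statements are proved in Appendix B.

## 5 Conclusion

The scale of the advantage determines whether a single linear action-value function supports sample-efficient learning. For a fixed number of actions, the normalization $Q=V+q/\beta$ sits exactly at the boundary. It admits polynomial sample complexity from ordinary trajectories. With any fixed smaller weight on the advantage, there are problems that remain hard even with a simulator.

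Three questions remain. We do not know whether the exponent $O(A^2)$ can be reduced to $O(A)$. Our hard instances use jumps, and continuous paths may permit efficient learning for some $\kappa>1$. Finally, it would be useful to know which coverage conditions allow a polynomial-time algorithm at $\kappa=1$.

## Appendix A. Proof of Theorem 4.1

The process is a sequence of quizzes about a hidden sign vector. Each quiz is graded by a cubic polynomial of the score. On the scores that an uninformed learner can obtain, this polynomial is nearly flat. There it can be paid out as a random option on a further quiz with half the stakes. Information then appears only after an unusually large score or at the end of the sequence.

### A.1 Construction

Set
$$\lambda=1+\frac1m,\qquad\Lambda=\lambda^{3m}\in[8,21],\qquad\tau=\frac{\rho}{1152\Lambda},$$
$$c_k=\frac{2^{-k}\tau}{1000},\qquad D_k=\frac{2\Lambda c_k}\tau,\qquad f(x)=(x+2\tau)^3.$$

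The family is indexed by $v=(v_0,\dots,v_m)\in\{\pm1\}^{m+1}$. The answer key consists of three blocks of length $m$:
$$y=(v_0,\dots,v_0;\ v_1,\dots,v_m;\ v_1,\dots,v_m).$$
An answer sheet $z\in\{\pm1\}^{3m}$ has score
$$x(z)=\frac\tau{2m}\sum_{j\le2m}z_jy_j+\frac1m\sum_{j>2m}z_jy_j .$$
Thus $|x(z)|\le1+\tau=x(y)$.

The last two blocks of $y$ agree. Hence $x(z)=w(z)\cdot y/m$ for a vector $w(z)\in[-2,2]^{3m}$ that vanishes on the last block and does not depend on $v$. Let $w^0$ be the indicator of the first block. Below, $w$ ranges over $w^0$ and the vectors $w(z)$.

Let $u$ have density $(u+2\tau)/(8\tau^2)$ on $[-2\tau,2\tau]$. Integration gives
$$\mathbb E(x-u)^+=\frac{f(x)}{48\tau^2}\qquad\text{for }|x|\le2\tau.\tag{8}$$
To obtain finitely many states, round $u$ without bias to its neighbors in the finite grid formed by $\pm2\tau$ and all possible scores between them. For each possible score $x$, the function $u\mapsto(x-u)^+$ is affine between grid points. So (8) remains valid for these $x$.

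There are two absorbing states, with rewards and values $+1$ and $-1$. To *flip a coin of bias $g$* means to move to them with probabilities $(1+g)/2$ and $(1-g)/2$. The actions are $a=\pm1$. The remaining states are as follows, where $0\le k<m$.

- **Quiz states** $(k,w,z_{1:j})$, with $0\le j<3m$. The reward is $c_k\lambda^{j+1}w_{j+1}a$. At rate $m$, the action $a$ is appended to the sheet.
- **Grading states** $(k,w,z)$, with $z$ complete. The action has no effect, and the reward is $-3D_kf(1+\tau)$. At rate $1$, the process draws $u$ and moves to the option state $(k,z,u)$. Also at rate $1$, it flips a *hidden* coin of bias
$$g_v=3D_kf(x(z))-\tfrac12\rho\,c_{k+1}\mathbb E(x(z)-u)^+.$$
- **Option states** $(k,z,u)$. The reward is zero and the exit rate is $\kappa-1$. On exit, action $-1$ flips a fair coin. Action $+1$ leads with probability $1/2$ to $(k+1,w(z),\varnothing)$, and otherwise flips a coin of bias $-c_{k+1}u$.
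- **Leaves** $(m,w,\varnothing)$. The reward is zero. At rate $1$, the process flips a *hidden* coin of bias $g_v=2c_m\,w\cdot y/m$.

The initial state is $s_0=(0,w^0,\varnothing)$. We have $D_k\le0.042$, and $|f|\le1.01$ and $|f'|\le3.01$ on $[-1-\tau,1+\tau]$. All rewards and biases therefore lie in $[-1,1]$. Only the hidden coins depend on $v$.

### A.2 Realizability

Define
$$\Psi_w(z)=\frac{w\cdot z}m+\frac2\tau\big[f(x(z))-f(1+\tau)\big].$$
Correcting an answer in the last block increases $\Psi_w$, because $f$ is increasing and $w$ vanishes there.

If the last block is entirely correct, then $x+2\tau\ge1$, so $f'(x)\ge3$. Correcting an earlier answer then raises $x$ by $\tau/m$. This increases the second term of $\Psi_w$ by at least $6/m$ and decreases the first by at most $4/m$. So this correction also increases $\Psi_w$.

We claim that the optimal value is
$$V(k,w,z_{1:j})=c_k\lambda^j\Big[\Psi_w(z_{1:j},y_{j+1:3m})-\frac1m\sum_{i\le j}w_iz_i\Big]$$
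at quiz states, grading states and leaves, and
$$V(k,z,u)=\tfrac12\rho\,c_{k+1}(x(z)-u)^+$$
at option states. In particular,
$$V(k,w,\varnothing)=c_k\,w\cdot y/m,\qquad V(k,w,z)=D_k\big[f(x(z))-f(1+\tau)\big].$$

To verify the claim, we compute $q=r+\mathcal L_aV-V$. At a quiz state, using $m+1=m\lambda$,
$$q=m\,c_k\lambda^{j+1}\big[\Psi_w(z_{1:j},a,y_{j+2:3m})-\Psi_w(z_{1:j},y_{j+1:3m})\big].$$
This vanishes for $a=y_{j+1}$, and it is nonpositive otherwise by the two monotonicity statements above. At grading states, leaves and absorbing states, substitution gives $q=0$.

At an option state, the expected value after the jump is $F_{+1}=\frac12c_{k+1}(x(z)-u)$ or $F_{-1}=0$, according to the action. Hence $q=\kappa(\rho F_a-V)$, whose maximum over $a$ is zero.

Thus $V$ solves the HJB equation, and $V=V^*$.

At option states, $Q_\kappa^*=V+q/\kappa=\rho F_a$ is affine in $v$. At every other state, both $V$ and $q$ are polynomials of degree at most three in $v$. Let $\theta^*$ list the multilinear monomials of degree at most three in $v$, and let $\Phi(s,a)$ list their coefficients. These features do not depend on $v$, and $p\le(m+1)^3$.

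At nonabsorbing states, the bounds on $f$ and $f'$ give $|V|\le0.1$ and $|q|\le0.3$. Hence $\|Q_\kappa^*\|_\infty\le1$, and Assumption 1 holds.

### A.3 Information

By (8) and the choice of $\tau$, when $|x|\le2\tau$,
$$\tfrac12\rho\,c_{k+1}\mathbb E(x-u)^+=\frac{\rho c_k}{192\tau^2}f(x)=3D_kf(x).$$
So the hidden coin at a grading state is fair unless $|x(z)|>2\tau$.

The first sum in $x(z)$ is at most $\tau$ in absolute value. For every fixed sheet $z$ and uniform $v$, Hoeffding's inequality gives
$$\mathbb P_v\big(|x(z)|>2\tau\big)\le2\xi,\qquad\xi:=e^{-m\tau^2/2}.\tag{9}$$
At leaves, $|g_v|\le2^{-m}\le\xi$. Therefore $\mathbb E_v|g_v(s)|\le2\xi$ at every state $s$ with a hidden coin.

Consider the reference process in which all hidden coins are fair. A learner's run on this process is independent of $v$. Couple it with the run on process $v$, using the same randomness. If the runs agree up to a hidden coin at $s$, that coin separates them with probability $|g_v(s)|/2$.

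An episode contains at most one coin flip, because a flip leads to absorption. Sum over the episodes of the reference run and average over $v$. The two runs differ with probability at most $n\xi$.

Since $V^*(s_0)=c_0v_0$, the reference run guesses its sign with probability at most $1/2$. This proves part 2, because $c_0\ge c\rho$ and $\tau^2/2\ge c\rho^2$.

For part 1, a policy $\pi$ determines a sheet $z$ for the first quiz. Add its discounted quiz rewards to the discounted optimal value of the grading state. This gives $V^\pi(s_0)\le c_0\Psi_{w^0}(z)$. If $|x(z)|\le2\tau$, then
$$V^*(s_0)-V^\pi(s_0)\ge c_0\Big[\frac2\tau(1-64\tau^3)-2\Big]\ge\frac{c_0}\tau=10^{-3}.$$
In the reference run, the sheet of the returned policy is independent of $v$. By (9) and the coupling, the true run has loss at least $10^{-3}$ with probability at least $1-(n+2)\xi$. ∎

## Appendix B. Proofs of Corollary 4.2 and Proposition 4.3

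*Proof of Corollary 4.2.* Take $\kappa=1/(1-\gamma)$, so that $\rho=\gamma\ge2/3$, and
$$m=\min\Big\{\lfloor p^{1/3}\rfloor-1,\ \Big\lfloor\frac\gamma{1-\gamma}\Big\rfloor\Big\}\ge2 .$$
Every total exit rate in Appendix A is at most $\gamma/(1-\gamma)$. Hence $P_a=I+\frac{1-\gamma}\gamma\mathcal L_a$ is a Markov kernel. The resulting MDP has the same normalized policy values, and its Watkins function is $Q_\kappa^*$. A query to the generative model flips at most one hidden coin, so Section A.3 applies unchanged. ∎

*Proof of Proposition 4.3.* Use the construction of Appendix A with $\kappa=1$ and $\tau=1/40000$. All scores now lie in $\frac\tau m\mathbb Z$. Take as actions the $4m+1$ points $u$ of this lattice in $[-2\tau,2\tau]$. At quiz states, positive actions act as $+1$ and the others as $-1$.

For each $k$ and $z$, replace the option states by one *menu state* $(k,z)$. Write $x=x(z)$ and $f_u(x)=f(u)+f'(u)(x-u)$. Define
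$$Q(u)=9D_kf_u(x)-6D_kf(x),\qquad W=\max_uQ(u).$$

Under action $u$, the menu state has reward $9D_k(f(u)-uf'(u))$ and two kinds of jumps, each at rate $1$:

- The first leads to $(k+1,w(z),\varnothing)$ with probability $9D_kf'(u)/c_{k+1}\le36288\,\tau<1$, and otherwise flips a fair coin.
- The second flips a hidden coin of bias $2W-6D_kf(x)$.

Change the hidden bias at the grading state to $3D_kf(x)-W$. Since $|W|\le0.26$, these biases are admissible.

Assign the value $W$ to the menu state and keep all other values. Then $q=Q(u)-W$ at the menu state, and $q$ is unchanged elsewhere. So the HJB equation holds. The function $Q_1^*$ equals $Q(u)$ at the menu state, and it is again a polynomial of degree at most three in $v$, bounded by $1$.

If $|x|\le2\tau$, then $x$ is itself an action. Convexity of $f$ on $[-2\tau,2\tau]$ gives $\max_uf_u(x)=f(x)$. Hence $W=3D_kf(x)$, and both hidden coins are fair. Section A.3 now applies with $\tau$ an absolute constant. ∎
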